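\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\SE}[1]{\mathrm{SE}(#1)}
\newcommand{\SO}[1]{\mathrm{SO}(#1)}
\newcommand{\se}[1]{\mathfrak{se}(#1)}
\newcommand{\G}{\mathrm{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\FK}{\mathcal{FK}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1:} }{\hfill$\blacksquare$\par\medskip}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Undecidability of local switch-optimal planning\\ for underactuated systems on matrix groups}
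\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the catalog of Mart\'inez, Cort\'es and Bullo cannot be extended to all powers of $\SE{2}\times\real$, one of the groups it covers. On one fixed power, of dimension $n$, no algorithm decides whether a controllable system with integer coefficients reaches a neighborhood of the identity with $n$ motion primitives. This holds in a one-parameter family for which $n+1$ primitives always suffice, and saving the last primitive can require coasting times beyond any computable bound. We also prove that every controllable left-invariant driftless system with $m\ge2$ independent inputs on an $n$-dimensional matrix group has a local planner with $2n-m$ primitives, and that this bound is sharp.
\end{abstract}

\section{Introduction}

This paper studies how few switches are needed to steer a left-invariant driftless system that follows one input vector field at a time. On a group of dimension $n$, at least $n$ flows must be concatenated to reach an open set. Mart\'inez, Cort\'es and Bullo~\cite{MCB} call a planner with exactly $n$ flows \emph{switch-optimal}. They sort the underactuated controllable systems on $\SE{2}$, $\SO{3}$ and $\SE{2}\times\real$ into finitely many families, and give a local or global planner for each. Their planners use $n$ flows, except for two-input systems on $\SE{2}\times\real$, where they use $n+1$.

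We ask how far such a classification can go. We show that it becomes impossible when sufficiently many bodies, each moving on $\SE{2}\times\real$, share their inputs. The distinction between $n$ and $n+1$ flows can then encode the halting problem.

\subsection*{Literature review}

The number of flows needed to reach a whole group is known as the order of generation. It has been computed in low dimensions~\cite{Low,KL} and bounded on $\SO{d}$~\cite{SL}, and it is finite on compact connected groups~\cite{DA}. Locally, Krener's construction~\cite{Kre} reaches an open set with $n$ flows. Retracing them gives a neighborhood of the initial point with $2n$ flows, see~\cite[Section~3.2]{LD}, or $2n-1$ after merging the middle two. Lynch~\cite{Lyn} observes that switch-optimal planners do not provide short motions to all nearby targets.

The closest undecidability result is due to Ouaknine, Pouly, Sousa-Pinto and Worrell~\cite{OPSW}. They reduce Hilbert's tenth problem to the solvability of $\prod_j\exp(t_jA_j)=C$, $t_j\ge0$, for general matrices with algebraic entries. Bondar and Pechen~\cite{BP} give a reduction of the same problem to digitized quantum control. Both results concern a prescribed target, and in~\cite{OPSW} the order of the factors is prescribed too. They do not settle the existence of a planner. There, a positive instance must reach \emph{every} nearby target with no spare parameter, and a negative instance must defeat \emph{every} order of the inputs, although the system is controllable.

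We borrow three ideas. Periodic functions are used to single out integers in~\cite{Ric,OPSW}. Encoding arithmetic in planar linkages goes back to Kempe; see~\cite{KM}. Our basic building block refines the observation in~\cite[Section~IV]{MCB} that certain two-input systems on $\SE{2}\times\real$ need a fifth flow.

\subsection*{Problem statement}

Let $\G$ be a connected matrix Lie group of dimension $n$, with Lie algebra $\g$. A \emph{system} is a linearly independent family of \emph{inputs} $\Sigma=\{V_1,\dots,V_m\}\subset\g$. It is \emph{controllable} if it generates $\g$, and \emph{underactuated} if $m<n$. A multiindex $I=(i_1,\dots,i_k)$, which we also write as a word in the inputs, defines
\begin{equation*}
\FK^I(t_1,\dots,t_k)=\exp(t_1V_{i_1})\cdots\exp(t_kV_{i_k}).
\end{equation*}
The factors are \emph{motion primitives} and the real numbers $t_j$ are their \emph{coasting times}. A \emph{plan} of length $k$ for $g\in\G$ is a pair $(I,t)$ with $\FK^I(t)=g$. A \emph{local planner} of length $k$ is a right inverse of one map $\FK^I$ on a neighborhood of the identity. As in~\cite{MCB}, it need not be continuous.

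The targets with a plan of length less than $n$ form a null set, so a local planner has length at least $n$. It is \emph{switch-optimal} if its length is $n$. The problem is to determine, from $\Sigma$, the least length of a local planner.

\subsection*{Contribution}

Our main result is Theorem~\ref{th:main}. For any nonempty recursively enumerable set $S$ of positive integers, we construct underactuated controllable systems $\Sigma_1,\Sigma_2,\dots$ on one group $(\SE{2}\times\real)^b$. They have integer coefficients and differ only in the $\real$-components of a single input. The least length of a local planner for $\Sigma_a$ is
\begin{equation*}
n\ \text{ if } a\in S,\qquad n+1\ \text{ if } a\notin S .
\end{equation*}
The lower bound holds even if the multiindex may depend on the target. When $S$ is undecidable, the coasting times of the switch-optimal planners have no computable bound, whereas one more primitive brings them down to $O(a)$. The exponent $b$ and the number of inputs depend on $S$, and we do not try to make them small.

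Section~\ref{sec:blocks} presents the building blocks and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:worst} shows that the worst case over all controllable systems with $m\ge2$ inputs in dimension $n$ is exactly $2n-m$.

\subsection*{Notation}

We write an element of $\SE{2}$ as $(\theta,w)$, with \emph{angle} $\theta\in\real/2\pi\integer$ and \emph{position} $w\in\complex$. For $\omega,c\in\real$ and $\xi\in\complex$, define $\rot(\omega,c)$ and $\tr(\xi)$ in $\se{2}$ by
\begin{align*}
\exp(t\rot(\omega,c))&=\big(\omega t,\,c(1-e^{\ii\omega t})\big),\\
\exp(t\tr(\xi))&=(0,\,t\xi).
\end{align*}
In the standard basis of $\se{2}$, $\rot(\omega,c)=(\omega,0,-\omega c)$.

The position of a product $(\theta_1,w_1)\cdots(\theta_k,w_k)$ is
\begin{equation}\label{eq:position}
w=\sum_{j=1}^k e^{\ii(\theta_1+\dots+\theta_{j-1})}w_j .
\end{equation}
We call $|w_j|$ the \emph{link} of the $j$th factor. The two primitives above have links $2|c\sin(\omega t/2)|$ and $|t\xi|$. In particular, rotations about the origin have zero link. By~\eqref{eq:position}, none of $|w|,|w_1|,\dots,|w_k|$ exceeds the sum of the others. This \emph{polygon inequality} does not depend on the order of the factors.

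\section{Building blocks on $\SE{2}\times\real$}\label{sec:blocks}

Write the elements of $\SE{2}\times\real$ as $(\theta,w,z)$. We call \emph{hinge} the system
\begin{equation*}
X=(\rot(1,0),\,0),\qquad Y=(\tr(1),\,1).
\end{equation*}
It belongs to the family $\mathcal{T}_1$ of~\cite{MCB}. The word $XYXYX$ has one more parameter than the dimension of the group. We first show that this parameter can be prescribed, whatever the target.

\begin{lemma}(Inversion for the hinge).\label{lem:hinge}
Let $\theta,z,s\in\real$ and $w\in\complex$. There exist $s_1\in s+\{0,2\pi/3,4\pi/3\}$, $\sigma\in[-\pi,\pi]$ and $t\in\real$, with $|t|\le|w|+|z|$, such that $XYXYX$ reaches $(\theta,w,z)$ with coasting times
\begin{equation*}
(s_1,\ z-t,\ \sigma,\ t,\ \theta-s_1-\sigma).
\end{equation*}
\end{lemma}

\begin{pf}
The angle and the last coordinate are correct for all choices. The position is correct if and only if
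\begin{equation*}
t(e^{\ii\sigma}-1)=\zeta,\qquad\text{where }\zeta=we^{-\ii s_1}-z .
\end{equation*}
If $w=0$ and $z=0$, take $t=0$. Otherwise, note that the mean of $(\re\zeta)^2$ over the three values of $s_1$ is $|w|^2/2+z^2\ge(|w|+|z|)^2/3$. Choose $s_1$ with $|\re\zeta|\ge(|w|+|z|)/\sqrt3$, and set $t=-|\zeta|^2/(2\re\zeta)$. Then $0<|t|\le|w|+|z|$ and $|t+\zeta|=|t|$, so $\sigma=\arg(1+\zeta/t)$ solves the equation.
\end{pf}

Next we exhibit targets for which all five primitives are needed, and for which $X$ essentially makes one turn and then undoes it.

\begin{lemma}(Lack of shorter plans for the hinge).\label{lem:rigid}
Let $0<\eta<1$. Every plan for $(0,\eta+\ii\eta^2,\eta)$ has length at least five. If it has length five, its word is $XYXYX$ and the coasting times of $X$ are $s_1$, $s_2-s_1$, $-s_2$ modulo $2\pi$, where one of $s_1,s_2$ lies in $(0,2\eta]$.
\end{lemma}

We call the other one of $s_1,s_2$ the \emph{opening} of the hinge. If both lie in $(0,2\eta]$, either may be chosen.

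\begin{pf}
Let $t_j$ be the coasting times of $Y$, and let $s_j\in[0,2\pi)$ be the angles at which these primitives are executed. Then
\begin{equation}\label{eq:hinge}
\sum_j t_j=\eta,\qquad \sum_j t_j(e^{\ii s_j}-1)=\ii\eta^2 .
\end{equation}
A real multiple of $e^{\ii s}-1$ is zero or has nonzero real part. Hence the $s_j$ take at least two distinct nonzero values. The angle starts and ends at zero, so $Y$ occurs at least twice and $X$ at least three times. In a plan of length five, the word and the times of $X$ must have the stated form.

In that case put $\kappa_j=\cot(s_j/2)$ and $\gamma_j=2t_j/(1+\kappa_j^2)$, so that $t_j(e^{\ii s_j}-1)=\gamma_j(\ii\kappa_j-1)$. Equations~\eqref{eq:hinge} become
\begin{equation*}
\gamma_2=-\gamma_1,\quad \gamma_1(\kappa_1-\kappa_2)=\eta^2,\quad \gamma_1(\kappa_1^2-\kappa_2^2)=2\eta .
\end{equation*}
Thus $\kappa_1+\kappa_2=2/\eta$. Some $\kappa_j$ is at least $1/\eta$, and then $s_j\le2\arctan\eta\le2\eta$.
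\end{pf}

Hinges will supply the angles of triangles. Suppose that $|\zeta_0|,|\zeta_1|,|\zeta_2|$ satisfy the three strict triangle inequalities. By the law of cosines, the equation
\begin{equation}\label{eq:triangle}
\zeta_0+e^{\ii\alpha}\zeta_1+e^{\ii\beta}\zeta_2=w
\end{equation}
then has a solution $(\alpha,\beta)$ for $w=0$, and this solution extends continuously to nearby values of $(\zeta_0,\zeta_1,\zeta_2,w)$. The next lemma bounds such an angle when we do not know which sides it moves.

\begin{lemma}(Angles of an isosceles triangle).\label{lem:angle}
Let $7/8\le\rho\le15/16$, and suppose that
\begin{equation*}
2\ii\rho\, e^{\ii\mu_0}+e^{\ii\mu_1}+e^{\ii\mu_2}=0 .
\end{equation*}
Then $\sin(\mu_j-\mu_0)=-\rho$ for $j=1,2$. If moreover $\mu_0,\mu_1,\mu_2\in\{0,\alpha,\beta,\alpha+\beta\}$ modulo $2\pi$, then $|\sin\alpha|\le\rho$.
\end{lemma}

\begin{pf}
The angles $\mu_1-\mu_0$ and $\mu_2-\mu_0$ have opposite cosines, and their sines add up to $-2\rho\ne0$. So both sines equal $-\rho$, and
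\begin{equation*}
|\sin(\mu_1-\mu_2)|=2\rho\sqrt{1-\rho^2}\in(0,\rho).
\end{equation*}
Therefore $0<|\sin(\mu_j-\mu_l)|\le\rho$ whenever $j\ne l$. Write $\mu_j=\epsilon_j\alpha+\epsilon_j'\beta$ with $\epsilon_j,\epsilon_j'\in\{0,1\}$. Two of the three angles have the same $\epsilon_j'$. They are distinct, so they differ by $\pm\alpha$.
\end{pf}

\section{Lack of a catalog for $(\SE{2}\times\real)^b$}\label{sec:main}

\begin{theorem}(Undecidability of switch-optimality).\label{th:main}
Let $S$ be a nonempty recursively enumerable set of positive integers. There exist $b$, $m<n=4b$, and vectors $V_1,\dots,V_m,Z\in(\se{2}\times\real)^b$ with integer coordinates and $Z$ central, such that
\begin{equation*}
\Sigma_a=\{V_1+aZ,\,V_2,\dots,V_m\}
\end{equation*}
is a controllable system on $(\SE{2}\times\real)^b$ for every integer $a\ge1$, and the following hold.
\begin{enumerate}
\item If $a\in S$, then $\Sigma_a$ has a switch-optimal local planner.
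\item If $a\notin S$, every neighborhood of the identity contains a target with no plan of length at most $n$.
\item Every $\Sigma_a$ has a local planner of length $n+1$ with $|t_j|\le Ma$ for all $j$, where $M$ is independent of $a$.
\item Suppose that $S$ is undecidable and $f$ is a computable function. Then, for some $a\in S$, every neighborhood of the identity contains a target all of whose plans of length $n$ have $\max_j|t_j|>f(a)$.
\end{enumerate}
\end{theorem}

The idea is as follows. For targets near the identity, the total coasting times of the inputs are close to integer multiples of $\pi$, and these integers serve as unknowns. Each arithmetic condition on them is expressed by the closing of triangles. The two free angles of each triangle are the spare parameters of two hinges. Lemma~\ref{lem:rigid} will show that a plan of length $n$ has no primitive left over to close a triangle in any other way.

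\subsection{Arithmetic conditions}

We use the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Dav,Mat}: there is a polynomial $D$ with integer coefficients such that $a\in S$ if and only if $D(a,y_1,\dots,y_\nu)=0$ has a solution in positive integers. Below, a \emph{form} is a linear form with integer coefficients in $x=(x_0,\dots,x_r)$.

\begin{lemma}(Normal form).\label{lem:normal}
There exist $r\ge1$, a finite list $\mathcal{L}_a$ of forms, and a finite list $\mathcal{Q}$ of quadruples of forms, such that $a\in S$ if and only if some $x\in\integer^{r+1}$ satisfies
\begin{equation}\label{eq:arith}
\begin{gathered}
x_0=1,\qquad \lambda(x)\ge0\quad\text{for }\lambda\in\mathcal{L}_a,\\
\frac{u(x)}{v(x)}+\frac{u'(x)}{v'(x)}>1\quad\text{for }(u,v,u',v')\in\mathcal{Q}.
\end{gathered}
\end{equation}
The list $\mathcal{L}_a$ begins with $x_0,\dots,x_r$. For each fraction $u/v$ occurring in~\eqref{eq:arith}, primed or not, it contains $u$, $v-u$ and $v-x_0$. The only data depending on $a$ are two entries $\pm(x_1-ax_0)$ of $\mathcal{L}_a$.
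\end{lemma}

\begin{pf}
Write $D=0$ as an equality between two nonzero polynomials with nonnegative coefficients. Impose $x_0=1$ and $x_1=ax_0$, and introduce an unknown for each $y_j$ and each intermediate sum or product. This gives linear equations and equations $x_ix_j=x_l$ in positive integers. The linear equations and positivity are expressed by inequalities $\lambda(x)\ge0$. Replace each equation $x_ix_j=x_l$ by
\begin{equation*}
\frac{x_0}{x_j}+\frac{x_l+x_0-x_i}{x_l+x_0}>1,\quad
\frac{x_i}{x_l+x_i-x_0}+\frac{x_j}{x_j+x_0}>1 .
\end{equation*}
These say that $x_ix_j<x_l+1$ and $x_ix_j>x_l-1$, respectively. When $x_ix_j=x_l$, all four fractions lie in $[0,1]$ and have denominator at least one. Adding the remaining forms in the statement therefore removes no solution.
\end{pf}

\subsection{The systems}

We take copies of $\SE{2}$, called \emph{test planes}, of four types. There is one \emph{unit} plane, and one \emph{linear} plane for each entry $\lambda$ of $\mathcal{L}_a$. For each quadruple in $\mathcal{Q}$ there are two \emph{ratio} planes, one for each fraction, and one \emph{comparison} plane. Each test plane has three or four inputs of its own, called \emph{bars}. Table~\ref{tab:bars} gives the component of each bar $B$ on its plane and attaches a form $\ell_B$ to it.

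\begin{table}[htbp]
\centering
\caption{The bars of each test plane}\label{tab:bars}
\begin{tabular}{llll}
\hline
Plane & Bar & Component & Form\\
\hline
unit & $B_0$ & $\tr(1)$ & $x_0$\\
 & $B_1,B_2$ & $\rot(1,1)$ & $x_0$\\
\hline
linear, for $\lambda$ & $B_0$ & $\tr(1)$ & $4\lambda+x_0$\\
 & $B_1,B_2$ & $\tr(1)$ & $2\lambda+x_0$\\
\hline
ratio, for $u/v$ & $B_0$ & $\tr(\ii)$ & $14v+u$\\
 & $B_1,B_2$ & $\tr(1)$ & $8v$\\
\hline
comparison & $C_0$ & $\rot(1,30)$ & $x_0$\\
 & $C_1$ & $\rot(1,1)$ & $x_0$\\
 & $C_2,C_3$ & $\rot(1,0)$ & $x_0$\\
\hline
\end{tabular}
\end{table}

Let $\G'$ be the direct product of all test planes, two copies of $\SE{2}\times\real$ for each test plane (its first and second hinge), and one copy of $\real$ for each bar. The system $\Sigma_a'$ on $\G'$ has the following inputs. All components not mentioned are zero.
\begin{enumerate}
\item Each bar acts on its plane as in Table~\ref{tab:bars}, and with unit speed on its own copy of $\real$.
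\item Each hinge $h$ of a test plane $p$ has inputs $X_h,Y_h$, which act as $X,Y$ on its copy of $\SE{2}\times\real$. In addition, $X_h$ acts as $\rot(3,0)$ on $p$. If $h$ is the first hinge of a ratio plane, $X_h$ also acts as $\rot(6,8)$ on the comparison plane of the same quadruple.
\item Each test plane $p$ has an input $R_p$, which acts as $\rot(2,0)$ on $p$. For the linear planes of the first entries $x_0,\dots,x_r$ of $\mathcal{L}_a$, we also denote these inputs by $K_0,\dots,K_r$. In addition, $K_j$ acts with speed $-\partial\ell_B/\partial x_j$ on the copy of $\real$ of every bar $B$.
\end{enumerate}
If there are $P$ test planes and $Q$ bars, the dimension and the number of inputs are
\begin{equation*}
n'=11P+Q,\qquad m'=5P+Q .
\end{equation*}
All coordinates are integers. Only $K_0$ depends on $a$, and it has the form $V_1+aZ$ with $Z$ central.

Let $\chi$ be the homomorphism on $\G'$ that forgets all $3P$ positions. Its image is an abelian group of dimension $m'$. For a plan reaching $g$, let $\tau(V)$ be the sum of the coasting times of the input $V$. Then $\chi(g)=A(\tau)$, where $A\colon\real^{m'}\to\chi(\G')$ is a homomorphism that does not depend on the plan.

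\begin{lemma}(Controllability and total times).\label{lem:ctrl}
The family $\Sigma_a'$ is linearly independent and controllable. The map $A$ is a local diffeomorphism. Moreover, $\tau\in\ker A$ if and only if, for some $x\in\integer^{r+1}$ and all $h,p,j,B$,
\begin{gather*}
\tau(X_h)\in2\pi\integer,\qquad\tau(Y_h)=0,\qquad\tau(R_p)\in\pi\integer,\\
\tau(K_j)=\pi x_j,\qquad\tau(B)=\pi\ell_B(x).
\end{gather*}
\end{lemma}

\begin{pf}
Let $\tau\in\ker A$. The hinge factors give the first two conditions. The angles of the linear and ratio planes then give $\tau(R_p)\in\pi\integer$ for these planes, which defines $x$. The copies of $\real$ give $\tau(B)=\pi\ell_B(x)$. Each remaining plane has an even number of rotating bars, each turning by $\pi x_0$, so again $\tau(R_p)\in\pi\integer$. The same computation proves the converse. Since the kernel is discrete and the dimensions agree, $A$ is a local diffeomorphism. Hence the inputs project to a basis of the Lie algebra of $\chi(\G')$.

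Let $\mathfrak h$ be the Lie algebra generated by the inputs, and let $E$ be its intersection with the space $\complex^{3P}$ of planar translations. For each of the $3P$ planes, $\mathfrak h$ contains an element with angular velocity one in that plane and zero in the others. Bracketing with it multiplies the corresponding coordinate of $\complex^{3P}$ by $\ii$ and annihilates the rest. So $E$ contains every coordinate plane onto which it projects nontrivially. The brackets $[X_h,Y_h]$, and the bracket of $R_p$ with the first bar of $p$, show that this is the case for all planes. Thus $E=\complex^{3P}$, and $\mathfrak h$ is the whole Lie algebra.
\end{pf}

\subsection{Inversion}

For a word $W$ and a hinge $h$, write
\begin{equation*}
\langle W\rangle_h=X_h\,Y_h\,W\,X_h\,Y_h\,X_h .
\end{equation*}
We attach a word to each test plane. In it, the subscripts $1,2$ on the brackets refer to the hinges of that plane. For a unit or linear plane, the word is $B_0\langle B_1\rangle_1\langle B_2\rangle_2$. For a comparison plane $q$ with ratio planes $p,p'$, the words are
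\begin{align*}
W_p&=B_0\,\langle B_1C_2\rangle_1\,\langle B_2\rangle_2,\\
W_{p'}&=B_0'\,\langle B_1'C_3\rangle_1\,\langle B_2'\rangle_2,\\
W_q&=C_0C_1\,\langle W_p\rangle_1\,\langle W_{p'}\rangle_2 .
\end{align*}
Let $I$ be the concatenation of the words of the unit, linear and comparison planes, followed by all the $R_p$. It has five letters for each hinge and one for every other input. Its length is therefore $10P+P+Q=n'$.

\begin{proposition}(Switch-optimal inversion).\label{prop:yes}
If $a\in S$, then $\FK^I$ has a right inverse on a neighborhood of the identity in $\G'$.
\end{proposition}

\begin{pf}
Let $x$ solve~\eqref{eq:arith}; all forms below are evaluated at $x$. Define $\tau^*\in\ker A$ by $\tau^*(K_j)=\pi x_j$ and $\tau^*(B)=\pi\ell_B$, with all other entries zero. For $g$ near the identity, Lemma~\ref{lem:ctrl} gives $\tau$ with $A(\tau)=\chi(g)$, continuous in $g$ and equal to $\tau^*$ at the identity. We use these total times, so that only the positions remain to be matched.

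Let $s_h$ be the first coasting time of $X_h$. Since $Y_h$ does not act on the test planes, $\langle W\rangle_h$ acts on them as
\begin{equation*}
\exp(s_hX_h)\,W\,\exp\big((\tau(X_h)-s_h)X_h\big).
\end{equation*}
This depends on $s_h$ only through $3s_h$ modulo $2\pi$. Denote these angles by $\alpha_p$ and $\beta_p$ for the two hinges of $p$. By~\eqref{eq:position}, matching the position in $p$ is an equation of the form~\eqref{eq:triangle} in $(\alpha_p,\beta_p)$. Its coefficients $\zeta_j$ are continuous functions of $\tau$ and, for a comparison plane, of the angles $\alpha$ of its two ratio planes. It therefore suffices to check the strict triangle inequalities when $g$ is the identity, treating the comparison planes last.

For the first three types, the moduli $|\zeta_0|,|\zeta_1|,|\zeta_2|$ are
\begin{equation*}
\begin{array}{llll}
\text{unit:}&\pi,&2,&2;\\
\text{linear:}&\pi(4\lambda+1),&\pi(2\lambda+1),&\pi(2\lambda+1);\\
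\text{ratio:}&\pi(14v+u),&8\pi v,&8\pi v.
\end{array}
\end{equation*}
The inequalities hold because $\lambda\ge0$, $0\le u\le v$ and $v\ge1$. The equation of a ratio plane $p$ reads $2\ii\rho_p+e^{\ii\alpha_p}+e^{\ii\beta_p}=0$, where
\begin{equation}\label{eq:rho}
\rho_p=\frac{14v+u}{16v}\in\Big[\frac78,\frac{15}{16}\Big],\qquad 32\rho_p=28+\frac{2u}{v}.
\end{equation}
Lemma~\ref{lem:angle} gives $|\sin\alpha_p|=\rho_p$.

On a comparison plane, $C_0C_1$ acts as $(\pi,60)(\pi,2)=(0,58)$. With $\alpha=\alpha_p$, the word $W_p$ acts there as
\begin{multline*}
\big(2\alpha,8(1-e^{2\ii\alpha})\big)\,(\pi,0)\,\big({-2\alpha},8(1-e^{-2\ii\alpha})\big)\\
=\big(\pi,16(1-e^{2\ii\alpha})\big),
\end{multline*}
and similarly for $W_{p'}$. The three moduli are thus $58$, $32\rho_p$ and $32\rho_{p'}$. The last two lie in $[28,30]$, and their sum exceeds $58$ by~\eqref{eq:arith} and~\eqref{eq:rho}. So the positions in all test planes can be matched for $g$ near the identity.

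Finally, apply Lemma~\ref{lem:hinge} to each hinge, with $\theta=\tau(X_h)$, $z=\tau(Y_h)$, and $s=\alpha_p/3$ or $\beta_p/3$. This matches the position in the hinge factor, and preserves both the total times and $3s_h$ modulo $2\pi$.
\end{pf}

\begin{proposition}(Inversion with one more primitive).\label{prop:extra}
For every $a\ge1$, the system $\Sigma_a'$ has a local planner of length $n'+1$ with coasting times $O(a)$.
\end{proposition}

\begin{pf}
Fix $a_0\in S$ and a solution $x$ of~\eqref{eq:arith} for $a_0$. If $a=a_0$, append a primitive with zero time to the planner above. Otherwise, $x$ violates exactly one of the conditions for $a$. It is a linear one, with $\lambda(x)=-d$, where $d=|a-a_0|\ge1$. For this plane use the word $B_0\langle B_1B_0\rangle_1\langle B_2\rangle_2$, and give the two occurrences of $B_0$ the times $\tau(B_0)+\pi$ and $-\pi$. The three moduli become
\begin{equation*}
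\pi(4d-2),\qquad 2\pi d,\qquad\pi(2d-1).
\end{equation*}
They satisfy the strict triangle inequalities, and the rest of the previous proof is unchanged.

Since $x$ is fixed, $\tau^*=O(a)$. Take all $\alpha_p,\beta_p$ in $[0,2\pi)$. On a small enough neighborhood, $\tau$ is within one of $\tau^*$, and Lemma~\ref{lem:hinge} bounds the times of the hinges by an absolute constant.
\end{pf}

\subsection{Lack of switch-optimal inversion}

We now prove the converse of Proposition~\ref{prop:yes}, for arbitrary words.

\begin{proposition}(Short plans yield integer solutions).\label{prop:no}
Let $a\ge1$ and $0\le T\le\infty$. Suppose that every target in a neighborhood of the identity in $\G'$ has a plan for $\Sigma_a'$ of length at most $n'$, with all $|t_j|\le T$. Then~\eqref{eq:arith} has an integer solution with all $|x_j|\le T$.
\end{proposition}

\begin{pf}
For $0<\eta<\delta/3<1/3$, define $\tau^0\in\real^{m'}$ as follows. It equals $0$ on each $X_h$, $\delta$ on the bar $C_1$ of each comparison plane, and $\eta$ on all other inputs. Let $g_{\delta,\eta}$ be the target with $\chi(g_{\delta,\eta})=A(\tau^0)$ whose position is $\eta+\ii\eta^2$ in each hinge factor, $\delta$ in the unit plane, and $0$ in all other test planes.

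These targets tend to the identity as $\delta\to0$. Fix $\delta$ so small that all $g_{\delta,\eta}$ lie in the given neighborhood. Take a sequence $\eta\to0$, and for each term choose a plan as in the statement. The quantities introduced below depend on $\eta$.

\smallskip\noindent\emph{(a) Counting the primitives.}
The total times satisfy $\tau-\tau^0\in\ker A$. By Lemma~\ref{lem:ctrl}, there is $y\in\integer^{r+1}$ with
\begin{gather*}
\tau(K_j)=\pi y_j+\eta,\qquad \tau(R_p)\in\pi\integer+\eta,\\
\tau(B)=\pi\ell_B(y)+\tau^0(B).
\end{gather*}
None of these numbers is zero, so each bar and each $R_p$ occurs in the plan. Only $X_h$ and $Y_h$ act on the factor of the hinge $h$, where the target is $(0,\eta+\ii\eta^2,\eta)$. By Lemma~\ref{lem:rigid}, they account for at least five primitives. These lower bounds add up to $n'$. Hence each hinge has exactly five primitives, and every other input $V$ occurs exactly once, with time $\tau(V)$.

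\smallskip\noindent\emph{(b) The unit plane.}
Only its three bars can have nonzero links. One link is $|\pi y_0+\eta|$, and the other two equal $2|\sin((\pi y_0+\eta)/2)|$. The polygon inequality gives $\delta\le3\eta$ if $y_0=0$, and $2\pi-\eta\le4+\delta$ if $|y_0|\ge2$. Both are false, so $y_0=\pm1$. Set $x=y_0y$, and evaluate all forms at $x$ from now on. We have $x_0=1$ and $|x_j|\le|\pi y_j+\eta|\le T$.

\smallskip\noindent\emph{(c) The linear planes.}
Here the polygon inequality gives
\begin{equation*}
\pi|4\lambda+1|\le2\pi|2\lambda+1|+3\eta .
\end{equation*}
For $\lambda\le-1$ this reads $\pi\le3\eta$, which is false. So $x$ satisfies all linear conditions in~\eqref{eq:arith}. In particular, each ratio plane $p$ has $v\ge1$, and $\rho_p$ is well defined and satisfies~\eqref{eq:rho}.

\smallskip\noindent\emph{(d) The ratio planes.}
For a ratio plane $p$, let $\alpha_p,\beta_p$ be three times the openings of its two hinges. Let $\mu_j$ be the angle in $p$ at the moment when $B_j$ is executed. Only the two hinges and $R_p$ rotate this plane, and $R_p$ rotates it by $2\eta$ modulo $2\pi$. By Lemma~\ref{lem:rigid}, each $\mu_j$ is within $14\eta$ of the set $\{0,\alpha_p,\beta_p,\alpha_p+\beta_p\}$ modulo $2\pi$. The final position in $p$ is zero. Dividing~\eqref{eq:position} by $8\pi y_0v$, and using $v\ge1$, we get
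\begin{equation*}
\big|2\ii\rho_p e^{\ii\mu_0}+e^{\ii\mu_1}+e^{\ii\mu_2}\big|\le\eta .
\end{equation*}
The vectors $x$ need not stay bounded as $\eta\to0$, but the $\rho_p$ and the angles range over compact sets. Pass to a subsequence along which they converge for every ratio plane, and denote the limits of $\rho_p,\alpha_p$ by $\bar\rho_p,\bar\alpha_p$. Lemma~\ref{lem:angle} applies in the limit and gives
\begin{equation}\label{eq:limit}
|\sin\bar\alpha_p|\le\bar\rho_p .
\end{equation}

\smallskip\noindent\emph{(e) The comparison planes.}
Consider a comparison plane with ratio planes $p,p'$. Its nonzero links can come only from $C_0$, $C_1$ and the inputs $X_h$ of the first hinges of $p$ and $p'$. The links of $C_0$ and $C_1$ are $60\cos(\eta/2)$ and $2\cos(\delta/2)$. A primitive of $X_h$ with time $t$ has link $16|\sin3t|$. By Lemma~\ref{lem:rigid}, the sum of the three such links coming from $p$ tends to $32|\sin\bar\alpha_p|$, and likewise for $p'$. The polygon inequality and~\eqref{eq:limit} give
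\begin{equation*}
32(\bar\rho_p+\bar\rho_{p'})\ge60-2\cos(\delta/2)>58 .
\end{equation*}
The last inequality is strict, and $\mathcal{Q}$ is finite. So, far enough along the subsequence, $32(\rho_p+\rho_{p'})>58$ for all quadruples at once. By~\eqref{eq:rho}, this means $u/v+u'/v'>1$. The corresponding vector $x$ solves~\eqref{eq:arith}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
We have $\G'=\SE{2}^{3P}\times\real^{2P+Q}$ with $Q\ge3P$. Add $Q-P$ copies of $\SE{2}$, each with its own two inputs $\rot(1,0)$ and $\tr(1)$. This gives a controllable system $\Sigma_a$ on $(\SE{2}\times\real)^b$, with $b=2P+Q$, $n=n'+3(Q-P)$ and $m=3P+3Q<n$.

Each added copy has the planner that rotates, translates and rotates for the times $(\arg w,|w|,\theta-\arg w)$. Hence Propositions~\ref{prop:yes} and~\ref{prop:extra} give (i) and (iii).

By dimension, each added copy has targets arbitrarily near the identity that need three primitives. With such targets in the added copies, a plan of length at most $n$ spends at most $n'$ primitives on $\G'$. So Proposition~\ref{prop:no} also holds with $\Sigma_a$ and $n$ in place of $\Sigma_a'$ and $n'$. Taking $T=\infty$ gives (ii). If (iv) failed, then for every $a\in S$ the conditions~\eqref{eq:arith} would have a solution with all $|x_j|\le f(a)$. A finite search would then decide $S$.
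\end{pf}

\begin{remark}{\rm
Take $S$ to be the halting set. By (i) and (ii), the existence of a switch-optimal local planner is undecidable on a fixed group. Nor can it be described by finitely many polynomial equations and inequalities in the inputs, as the families in~\cite{MCB} are, even with arbitrary real coefficients. Such a description would make $S$ finite or cofinite.

The least length cannot be computed up to a fixed additive error either, if the exponent $b$ is allowed to vary. Indeed, for the product of $L$ copies of $\Sigma_a$ with separate inputs, it is $Ln$ if $a\in S$ and $Ln+L$ otherwise.}
\end{remark}

\section{Worst case for matrix groups}\label{sec:worst}

Although the least length is not computable, its largest value for given $n$ and $m$ can be found exactly. We use nilpotent approximation, see~\cite{Jea}, and the following form of Krener's construction~\cite{Kre}, \cite[Section~3.2]{LD}. Given a bracket-generating family of complete smooth vector fields on a manifold of dimension $d$ and an initial point, some composition of $d$ flows, as a function of the $d$ times, is nonsingular somewhere. The point of the next lemma is that $m$ of the times can be taken to be zero, so that those flows need not be retraced.

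\begin{lemma}(Nonsingular plans with zero times).\label{lem:zero}
For a controllable system with $m$ inputs, there exist a multiindex $I$ of length $n$ and $t\in\real^n$ with at least $m$ zero entries, such that $\FK^I$ is nonsingular at $\varepsilon t$ for all small $\varepsilon>0$.
\end{lemma}

\begin{pf}
Let $\g^1$ be the span of the inputs and $\g^{j+1}=\g^j+[\g^1,\g^j]$. Choose subspaces $E_j$ with $\g^j=E_1\oplus\dots\oplus E_j$, and let $\Delta_\varepsilon$ act as $\varepsilon^j$ on $E_j$. Since $[\g^i,\g^j]\subset\g^{i+j}$, the brackets
\begin{equation*}
[V,V']_\varepsilon=\Delta_\varepsilon^{-1}[\Delta_\varepsilon V,\Delta_\varepsilon V']
\end{equation*}
converge as $\varepsilon\to0$. The limit is a nilpotent Lie algebra generated by $V_1,\dots,V_m$, with derived algebra $\bigoplus_{j\ge2}E_j$.

The map $\FK^I$ is nonsingular at $t$ if and only if the vectors
\begin{equation*}
e^{t_1\ad V_{i_1}}\cdots e^{t_{j-1}\ad V_{i_{j-1}}}V_{i_j},\qquad j=1,\dots,n,
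\end{equation*}
are independent. This condition is open in the bracket. It holds for $[\cdot,\cdot]_\varepsilon$ at $t$ if and only if it holds for the original bracket at $\varepsilon t$. It thus suffices to find a nonsingular point with $m$ zero entries on the simply connected group of the limit algebra.

In that group, let $H_j$ be the connected subgroup generated by the flows of $V_1,\dots,V_j$, with $H_0$ trivial. These subgroups are closed. The inputs are independent modulo the derived algebra, so $d_j=\dim(H_j/H_{j-1})\ge1$. Apply Krener's construction to the left action of $H_j$ on $H_j/H_{j-1}$. It gives a product $F_j(s)$ of $d_j$ primitives in $H_j$ such that $s\mapsto F_j(s)H_{j-1}$ is nonsingular at some $s^j$. Shifting the leftmost time composes this map with a diffeomorphism, so we may assume that the first entry of $s^j$ is zero.

The map $(s,h)\mapsto F_j(s)h$ from $\real^{d_j}\times H_{j-1}$ to $H_j$ is nonsingular at $(s^j,h)$ for every $h$. By induction, $F_m\cdots F_1$ is nonsingular at $(s^m,\dots,s^1)$.
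\end{pf}

\begin{proposition}(One extra primitive per missing input).\label{prop:worst}
Every controllable system with $m$ inputs on a connected matrix group of dimension $n$ has a local planner of length at most $2n-m$. For all $2\le m\le n$, there is such a system for which targets arbitrarily near the identity have no shorter plan.
\end{proposition}

\begin{pf}
Take $I$, $t$ and a small $\varepsilon$ from Lemma~\ref{lem:zero}. The map $s\mapsto\FK^I(s)\,\FK^I(\varepsilon t)^{-1}$ sends a neighborhood of $\varepsilon t$ diffeomorphically onto a neighborhood of the identity. Its second factor is a product of at most $n-m$ primitives. This proves the upper bound.

The lower bound is clear for $m=n$. Otherwise let $d=n-m+1\ge2$. Define $J$ on $\real^d$ by $Je_j=e_{j+1}$ for $j<d$ and $Je_d=0$. Consider $(\real\ltimes\real^d)\times\real^{m-2}$, where $s\in\real$ acts by $e^{sJ}$. Let $V_1$ generate the first factor $\real$, let $V_2=e_1$, and let the other inputs be the coordinate vectors of $\real^{m-2}$. This system is controllable.

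Take a plan for $(0,\varepsilon e_d,(\varepsilon,\dots,\varepsilon))$ with $\varepsilon\ne0$. Each of $V_3,\dots,V_m$ occurs in it. Let $t_j$ be the times of $V_2$, executed when the first coordinate equals $s_j$. Then $\sum_jt_je^{s_jJ}e_1=\varepsilon e_d$. Consequently, $\sum_jt_jf(s_j)=(d-1)!\,\varepsilon\ne0$ for every monic polynomial $f$ of degree $d-1$, and the $s_j$ take at least $d$ distinct values. So $V_2$ occurs at least $d$ times. The first coordinate visits $d\ge2$ values and returns to its start, so $V_1$ also occurs at least $d$ times. The length is at least $2d+m-2=2n-m$.
\end{pf}

\section{Conclusions}

We have shown that the least length of a local planner lies between $n$ and $2n-m$, that the upper bound is attained, and that no algorithm recognizes when the lower bound is attained. The last statement holds on a fixed group of rigid displacements. Our reduction uses many bodies and many inputs, and it concerns local planners only. It leaves open (i) the smallest $b$ for which the problem is undecidable on $(\SE{2}\times\real)^b$, (ii) whether it is decidable for systems with two inputs, and (iii) whether the existence of a global switch-optimal planner is undecidable too.

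\end{document}
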